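# Recursive Feature Elimination in Kernel Machines Beyond Moderately High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We strengthen the consistency theorem of Dasgupta, Goldberg and Kosorok for risk-based recursive feature elimination in kernel machines. The entropy condition is removed, and the number $d$ of features may grow polynomially with the sample size. If the relevant features appear in interactions of order at most $q$, and all but a small set of features are independent noise, then about $d^{(q-1)/2}$ observations suffice. The best earlier exponent for scores from a kernel machine fitted to all features was $q-1$. We also show that our exponent is optimal for ranking features by kernel ridge regression, whatever the kernel and the regularization.

## 1. Introduction

Many data sets record far more features than the response depends on. Kernel machines can fit non-linear relations among these features, but their accuracy deteriorates quickly as irrelevant ones are added. Feature elimination is therefore most useful when the sample is too small for the machine to predict well from the full set. This paper gives guarantees in that regime.

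Recursive feature elimination (RFE) is due to Guyon et al. (2002). Dasgupta, Goldberg and Kosorok (2019), hereafter DGK, introduced the variant risk-RFE, which repeatedly deletes the feature whose removal least increases the regularized empirical risk. Their main theorem gives consistency for fixed $d$. It assumes an entropy bound, and its stopping threshold involves the unknown risk gap between correct and incorrect models. Their extension to growing dimension allows $d=O(\log n)$ for the Gaussian kernel. We refer throughout to the arXiv version of their paper.

The argument of DGK needs the machine fitted to all $d$ features to be nearly optimal. So do the gradient methods of He, Wang and Lv (2018) and He, Ge and Feng (2019). Their bounds show only $\log d$, but their constants depend on how well the target is represented in the $d$-dimensional reproducing kernel Hilbert space (RKHS). This matters, because standard kernels need about $d^q$ observations to fit an interaction of order $q$ (Mei, Misiakiewicz and Montanari, 2022).

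The strongest result we know below this barrier is that of Zhu et al. (2025). For least squares with hypercube or Gaussian data, their derivative scores detect the features in a term of degree $q$ from $d^{q-1+\eta}$ observations, for any $\eta>0$. Ruan, Liu and Jordan (2025) study related objectives at the population level.

Our contributions are as follows.

(1) We **weaken the hypotheses of DGK's theorem**. No entropy condition is needed, and under their approximation condition the threshold can be chosen without knowing the gap.

(2) We allow **polynomial dimension with arbitrarily dependent features**, including for the Gaussian kernel.

(3) We prove **consistency far below the sample size needed for prediction**, for general convex losses and without sample splitting. Up to logarithms, DGK's one-at-a-time deletion rule succeeds with $d^{q/2}$ observations. With block deletion, or with a small tolerance for ties, $d^{(q-1)/2}$ observations suffice. For pairwise interactions, $d$ may thus be nearly $n^2$.

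(4) We prove a **matching lower bound** for all rankings by scores that are quadratic in the responses. These include least squares risk-RFE with any kernel, and the scores of Zhu et al.

Several ingredients have precedents. Screening before a final selection follows Fan and Lv (2008), and DGK suggest it in their discussion. To first order, our screening criterion is a statistic of the kind used for backward elimination by Song et al. (2007). The gain from isolating the off-diagonal part of a kernel quadratic form is used by Damian, Lee and Bruna (2025), who recover subspaces of Gaussian data from $d^{q/2}$ observations.

Section 2 states the algorithm and the main theorem. Section 3 contains four case studies, and Section 4 gives the lower bound. Section 5 proves the main theorem, and Section 6 is a discussion. The remaining proofs are in the Appendix.

## 2. The two-stage risk-RFE algorithm

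### 2.1. The problem description

We observe independent copies $(X_a,Y_a)$, $a\le n$, of a pair $(X,Y)$ with $X\in\mathbb R^d$. The loss $L(y,t)\ge0$ is convex in $t$ and satisfies $L(y,0)\le1$. It has a Lipschitz constant $c_L(u)\ge 1$ on $[-u,u]$, uniformly in $y$. Write $E_D$ for the sample average, $R(f)=EL(Y,f(X))$ and $R_D(f)=E_DL(Y,f(X))$. The goal is to find the smallest set of features that attains the minimal risk.

The loss and an integer $q\ge2$ are fixed. The distribution, the dimension and the tuning parameters may depend on $n$. We put $[d]=\{1,\dots,d\}$ and $\ell=\log(nd)$. The letter $T$ always denotes a subset of $[d]$ with at most $q$ elements.

### 2.2. Mathematical formulation

We index models by the set $A$ of retained features, the complement of DGK's set $J$. Let $k=(k_A)$ be a family of measurable kernels, where $k_A$ uses only the coordinates in $A$ and has a separable RKHS $H_A$. Define
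$$
V_{k,\lambda}(A)=\min_{f\in H_A}\{\lambda\|f\|_{H_A}^2+R_D(f)\},\qquad
\Delta_{k,\lambda}(A,j)=V_{k,\lambda}(A\setminus\{j\})-V_{k,\lambda}(A).
$$
The second stage of the algorithm uses any such family with $k_A(x,x)\le1$, for example the projected kernels of DGK.

The first stage uses an ANOVA kernel (Wahba, 1990). For each $j$, let $\phi_j$ map the $j$th coordinate measurably to unit vectors of a separable Hilbert space, and let $h_j(u,v)=\langle\phi_j(u),\phi_j(v)\rangle$. Put $\phi_T(x)=\bigotimes_{j\in T}\phi_j(x_j)$, with $\phi_\emptyset=1$, and
$$
K_A(x,x')=\sum_{T\subseteq A}\prod_{j\in T}h_j(x_j,x_j').
$$
Its diagonal is the constant $\kappa_{|A|}$, where $\kappa_s=\sum_{r\le q}\binom sr$. The standard choices are $h(u,v)=uv$ on $\{-1,1\}$ and
$$
h(u,v)=1-6|u-v|+6|u-v|^2=\frac6{\pi^2}\sum_{r\ge1}\frac{\cos 2\pi r(u-v)}{r^2}
\tag{1}
$$
on $[0,1]$. Both feature maps have mean zero under the uniform distribution.

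### 2.3. The feature elimination algorithm

Choose an integer $1\le m\le d$, a regularization parameter $0<\lambda\le1$ and a threshold $\delta$. Let $\Lambda=n\kappa_d^2$, and define the rescaled increments
$$
I(A,j)=4\Lambda\,\Delta_{K,\Lambda}(A,j).
$$

**Algorithm 1.** Begin with $A=[d]$.

STAGE 1. While $|A|>m$, apply one of the following rules, fixed in advance.

- **(R1)** Delete a feature minimizing $I(A,j)$.
- **(R2)** Among the features with $I(A,j)\le\min_{i\in A}I(A,i)+\theta$, delete the one with the smallest index.
- **(R3)** Delete at once the $d-m$ features with the smallest $I(A,j)$.

STAGE 2. While $A\neq\emptyset$ and $\min_{j\in A}\Delta_{k,\lambda}(A,j)\le\delta$, delete a minimizing feature.

Return the remaining set $\widehat S$ and the function $\widehat f$ attaining $V_{k,\lambda}(\widehat S)$.

For $m=d$ this is DGK's algorithm. Rule (R1) is their deletion rule, and (R3) is the block deletion they describe in their Section 2.4. Every step uses the same $n$ observations.

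### 2.4. Heuristics for the first stage

Under heavy regularization, $I(A,j)$ is approximately a sum of about $d^{q-1}$ squared empirical correlations, one for each $T\ni j$. Noise contributes about $d^{q-1}/n$ to this sum, which may dwarf the signal. But the kernel has a constant diagonal, so this contribution is the same for every $j$ and does not affect the ranking. The remaining fluctuation has order $d^{(q-1)/2}/n$. Under (R1) the set $A$ depends on the data, and controlling all possible sets costs a further factor $\sqrt d$.

### 2.5. Consistency results

**Condition 1.** There are a non-empty set $S$ with $|S|\le m$ and numbers $R^*$ and $\epsilon_0>0$ such that, for all $|A|\le m$,
$$
\inf_{H_A}R=R^*\ \text{ if }A\supseteq S,\qquad \inf_{H_A}R\ge R^*+\epsilon_0\ \text{ otherwise.}
$$

For $m=d$ this is the property of nested and dense models stated in DGK's Section 3.3, with $S$ the complement of their $J_*$. The next condition is needed only when $d>m$. Let $\psi(y)$ be the right derivative of $L(y,\cdot)$ at zero.

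**Condition 2.**

(i) There is a set $B\supseteq S$ with $|B|\le m$ such that the features outside $B$ are mutually independent, are jointly independent of $(X_B,Y)$, and satisfy $E\phi_j(X_j)=0$.

(ii) For a fixed $c_0$ and all $0\le t\le1$, $\;E[L(Y,t)+L(Y,-t)-2L(Y,0)]\le c_0t^2$.

(iii) For some $0<\mu\le1$ and every $j\in S$, $\;\sum_{T:\,j\in T\subseteq S}\|E\psi(Y)\phi_T(X)\|^2\ge\mu^2$.

The set $B$ is unknown, and its features may be arbitrarily dependent. Part (ii) holds for the least squares, hinge and logistic losses. Part (iii) says that each relevant feature is visible in some interaction of order at most $q$. It requires no main effects, and it resembles the cover exponent of Joshi, Misiakiewicz and Srebro (2024).

With independent random signs $\xi_a$, define the approximation error $\alpha_n$ and the stochastic error $s_n$ of Stage 2 by
$$
\alpha_n=\max_{A\supseteq S,\ |A|\le m}\ \inf_{f\in H_A}\{\lambda\|f\|^2_{H_A}+R(f)\}-R^*,
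$$
$$
s_n=\frac{c_L(\lambda^{-1/2})\,G_n}{\sqrt{\lambda n}},\qquad
G_n=1+E\max_{|A|\le m}\Big\|n^{-1/2}\sum_a\xi_ak_A(X_a,\cdot)\Big\|_{H_A}.
$$
By inequality (4) below, every kernel family satisfies $G_n\le 2+\sqrt{2\min\{d,\ m\log(d+1)\}}$.

**Theorem 1.** *Assume Condition 1, and let the threshold satisfy*
$$
\alpha_n<\delta<\epsilon_0-\alpha_n,\qquad s_n=o\big(\min\{\delta,\epsilon_0-\delta\}-\alpha_n\big).
\tag{2}
$$
*If $d>m$, assume also Condition 2 and*
$$
\zeta_n:=\frac{\ell^q\sqrt w\,\max(m,\sqrt d)^{q-1}}{n}=o(\mu^2),
\tag{3}
$$
*where $w=d$ under (R1), and $w=1$ under (R2) and (R3). Under (R2), take $\theta\le\mu^2/10$ with $\zeta_n=o(\theta)$. Then:*

1. *$P(\widehat S=S)\to1$.*
2. *$R(\widehat f)\le R^*+\alpha_n+O_P(s_n)$.*

*Remark 1.* Let $m\le\sqrt d$ and let $\mu$ be bounded below. Then (3) reads $n\gg d^{q/2}\ell^q$ under (R1), and $n\gg d^{(q-1)/2}\ell^q$ under (R2) and (R3). One may take $\theta=\zeta_n^{1/2}$, which involves no unknown quantity.

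*Remark 2.* DGK's setting is a fixed distribution with $m=d$ fixed. Then $G_n$ is bounded, and $\alpha_n\to0$ whenever $\lambda\to0$. For a Lipschitz loss, $s_n=O((\lambda n)^{-1/2})$ without any entropy condition. Under their assumption $\alpha_n\le c\lambda^\beta$, the parameters in their proof satisfy (2). So do $\lambda=n^{-1/2}$ and $\delta=1/\log n$, which use none of $\epsilon_0$, $c$ and $\beta$.

For a loss that is only locally Lipschitz we keep the factor $c_L(\lambda^{-1/2})$, which DGK's proof treats as bounded. When $m=d$, the loss may also depend on $x$, with the same proof. Some restriction such as (2) is unavoidable, since no test of lossless feature selection is consistent for all distributions (Sutherland, 2026).

*Remark 3.* The centering in Condition 2(i) can be arranged for unknown continuous marginals $F_j$ by the device of Bell and Doksum (1965). In Stage 1, replace each column by an independent uniform sample rearranged to have the same ranks, and use (1). The columns outside $B$ become exactly independent uniform samples, independent of the other columns and of the responses. Proposition 7 below uses nothing else about the features.

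The new entries of column $j\in S$ differ from $F_j(X_{aj})$ by $o_P(1)$, uniformly in $a$, and $\phi_j$ is uniformly continuous. Hence inequality (6) below is unaffected when the law of $(X_S,Y)$ is fixed. Theorem 1 then holds with (iii) imposed on the variables $F_j(X_j)$.

The proof of Theorem 1 is given in Section 5.

## 3. Case studies

### 3.1. Case Study 1: Interaction models with dependent features

Let $L$ be Lipschitz and take $k_A=K_A/\kappa_m$. Assume Condition 1 with $\epsilon_0$ bounded below. Suppose that $R^*$ is attained by $f^*=\sum_{T\subseteq S}\langle v_T,\phi_T\rangle$, with $\sum_T\|v_T\|^2$ bounded.

Then $\alpha_n=O(\lambda\kappa_m)$. The norm in the definition of $G_n$ is at most $\max_T\|n^{-1/2}\sum_a\xi_a\phi_T(X_a)\|$, so (4) gives $G_n=O(\sqrt\ell)$. Choose
$$
\eta=(\kappa_m\ell/n)^{1/3},\qquad\lambda=\eta/\kappa_m,\qquad\delta=\sqrt\eta .
$$
Then $\alpha_n+s_n=O(\eta)$, and (2) holds when $m^q\ell=o(n)$.

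With $m=d$, selection and risk are therefore consistent under arbitrary dependence whenever $d^q\log n=o(n)$. Under Condition 2 with $\mu$ bounded below, rules (R2) and (R3) need only
$$
n\gg m^q\ell+d^{(q-1)/2}\ell^q .
$$

### 3.2. Case Study 2: The Gaussian RBF kernel

Let $X\in[-1,1]^d$ have arbitrary dependence. Take $m=d$ and $k_A(x,x')=\exp(-\gamma^2\|x_A-x_A'\|^2)$. Let $L$ be Lipschitz, and assume Condition 1 with $\epsilon_0$ and the law of $(X_S,Y)$ fixed. By universality, $R^*$ is the infimum of the risk over continuous functions of $x_S$. Hence some fixed polynomial $p(x_S)$, of degree $r$ say, has $R(p)\le R^*+\epsilon_0/8$.

Expanding the exponential shows that $k_A$ has a feature map with coordinates
$$
\big((2\gamma^2)^{|\nu|}/\nu!\big)^{1/2}x_A^\nu\, e^{-\gamma^2\|x_A\|^2},
$$
where $\nu$ runs over multi-indices. So for $A\supseteq S$ and $\gamma\le1$, the function $f=p\,e^{-\gamma^2\|x_A\|^2}$ satisfies $\|f\|_{H_A}^2\le C_p\gamma^{-2r}$ and $\|f-p\|_\infty\le\gamma^2d\,\|p\|_\infty$.

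Take $\gamma^2=\eta/d$ and $\lambda=\eta\gamma^{2r}$ for a small constant $\eta$. Then $\alpha_n\le\epsilon_0/4$ and $s_n=O(\sqrt{d^{r+1}/n})$. Thus DGK's algorithm with $\delta=\epsilon_0/2$ recovers $S$ whenever $d=o(n^{1/(r+1)})$. For a fixed set of relevant features, this replaces their logarithmic growth by polynomial growth.

### 3.3. Case Study 3: Checking visibility

Let $|S|\le q$, and let the law of $(X_S,Y)$ be fixed, with uniform feature marginals. Use the standard $h$ of Section 2.2. Suppose that dropping any feature from $S$ increases the Bayes risk.

For the least squares, hinge and logistic losses, $\psi(Y)$ is a non-zero multiple of $Y$. If the features in $S$ are independent, Condition 2(iii) is then automatic. Indeed, if the sum vanished for some $j$, so would every Fourier coefficient of $E[Y|X_S]$ with non-zero $j$th frequency. Then $E[Y|X_S]$ would not depend on $x_j$, and dropping $j$ would not change the Bayes risk.

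For least squares with arbitrarily dependent $X_S$, part (iii) holds after shifting $Y$ by any constant outside a set of at most $|S|$ values. To see this, suppose that the sum for $j$ vanishes at two shifts. Then $E\phi_T=0$ and $EY\phi_T=0$ whenever $j\in T\subseteq S$. The first set of equations makes $X_j$ independent of $X_{S\setminus\{j\}}$. The second then makes $E[Y|X_S]$ free of $x_j$, which is the same contradiction.

### 3.4. Case Study 4: Hierarchical signals

A feature may become visible only after others have been found. Following the leap complexity of Abbe, Boix-Adserà and Misiakiewicz (2023), replace (iii) by:

(iii′) For each $F\subsetneq S$ there is $U\subseteq S$ with $1\le|U\setminus F|\le q$ and $\|E\psi(Y)\phi_U(X)\|\ge\mu$.

Replace Stage 1 by $m$ rounds, starting from $F=\emptyset$. In each round, compute the increments at $A=[d]\setminus F$ for the kernels $K_A\prod_{i\in F}(1+h_i)$, with $\Lambda=n4^m\kappa_d^2$. Add a feature with the largest increment to $F$. After the last round, run Stage 2 from $F$.

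**Corollary 2.** *Let $m$ be fixed. Assume Condition 1, (2), Condition 2(i) with $B=S$, Condition 2(ii), and (iii′). If $\ell^qd^{(q-1)/2}=o(n\mu^2)$, then both conclusions of Theorem 1 hold for this procedure.*

See Appendix A.5 for the proof. At leap $q$, Zhu et al. (2025) use $d^{q-1+\eta}$ observations, drawn afresh in each round. For bounded responses and boundedly many relevant features, Corollary 2 halves that exponent.

## 4. Necessity of the sample size

For $|S|=q$, let $P_S$ be the law under which $X$ is uniform on $\{-1,1\}^d$, $Y\in\{-1,1\}$, and
$$
E[Y|X]=\tfrac12\prod_{j\in S}X_j .
$$
Take least squares, a fixed $m\ge q$ and $k_A=K_A/\kappa_m$. Conditions 1 and 2 then hold with $\epsilon_0=1/4$ and $\mu=1$. If $n\gg d^{(q-1)/2}\ell^q$, Theorem 1 applies to (R3) with $\lambda=n^{-1/4}$ and $\delta=1/8$. Its proof shows that, with probability tending to one, the first ranking puts every relevant feature above every irrelevant one.

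Call $(Q_1,\dots,Q_d)$ a *quadratic score* if $Q_j=c_j+y^\top M_jy$. Here $y$ is the vector of responses, and $c_j$ and $M_j$ are arbitrary functions of $X_1,\dots,X_n$. For least squares with Gram matrix $\mathbf K_A$,
$$
V_{k,\lambda}(A)=\lambda\,y^\top(\mathbf K_A+n\lambda\,\mathrm{Id})^{-1}y .
$$
So the first-iteration increments of risk-RFE form a quadratic score, for every kernel family and every $\lambda$ chosen without the responses. Since the ridge estimator is linear in $y$, the same holds for its Guyon criterion, its squared gradient norms and the single-fit scores of Zhu et al.

**Theorem 3.** *There is $c>0$, depending only on $q$, with the following property. Let $d>q$ and $2\le n\le c\,(d/\log d)^{(q-1)/2}$. For every quadratic score there are $S$ and $j\in S$ such that*
$$
P_S\big(\#\{i\notin S:Q_i\ge Q_j\}\ge c\,(d-q)\big)\ge c .
$$

The proof is in Appendix A.6. Below this sample size, no cut-off on such a score can reliably keep all relevant features together with only $o(d)$ others. The exponent $(q-1)/2$ is therefore exact for this task.

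## 5. Theoretical results

From here on, $C$ denotes constants depending only on $q$, $c_0$ and $c_L(1)$.

We use the following standard bound. Suppose that for each of $M$ indices $u$, the Hilbert space valued variables $W_{u,1},\dots,W_{u,n}$ are independent, centered and of norm at most one. Then
$$
E\max_u\Big\|n^{-1/2}\sum_aW_{u,a}\Big\|\le1+\sqrt{2\log M}.
\tag{4}
$$
Indeed, each norm has mean at most one, and by bounded differences it is sub-Gaussian about its mean with variance factor one.

### 5.1. Additional results

The first lemma linearizes the increments of Stage 1.

**Lemma 4.** *Under Condition 2(ii),*
$$
\max_{A}\max_{j\in A}\Big|I(A,j)-\sum_{T:\,j\in T\subseteq A}\|E_D\psi\phi_T\|^2\Big|=O_P(1/n).
$$

The second is a maximal inequality for degenerate $U$-statistics, obtained by standard decoupling (de la Peña and Giné, 1999). For a square matrix $M$, let $M^\circ$ denote $M$ with its diagonal set to zero.

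**Lemma 5.** *Let $Z_1,\dots,Z_n$ be independent, and let $M^u$, $u\in\mathcal U$, be finitely many bounded random $n\times n$ matrices determined by them. For $a\ne b$, suppose that $M^u_{ab}$ is a function of $(Z_a,Z_b)$ with conditional mean zero given either argument. Then for $p\ge1$ and $\tau\ge\max(p,\log|\mathcal U|)$,*
$$
\Big\|\max_u\Big|\sum_{a\ne b}M^u_{ab}\Big|\Big\|_{L_p}\le
C\,\Big\|\sqrt\tau\max_u\|(M^u)^\circ\|_F+\tau\max_u\|M^u\|_{\rm op}\Big\|_{L_p}.
$$

Let $N=[d]\setminus B$. Write $h_i(a,b)=h_i(X_{ai},X_{bi})$ and $h_T=\prod_{i\in T}h_i$. For $A\subseteq N$, let $\Gamma_{r,A}$ be the matrix with entries $\sum_{T\subseteq A,\,|T|=r}h_T(a,b)$. The third lemma controls these matrices for all subsets at once.

**Lemma 6.** *Under Condition 2(i), for $1\le r\le q-1$,*
$$
E\max_{A\subseteq N}\|\Gamma_{r,A}\|_{\rm op}\le C(n+\ell d^r),\qquad
E\max_{A\subseteq N}\|\Gamma^\circ_{r,A}\|_F\le C\ell^{r+1/2}(nd^{r/2}+d^r).
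$$

Together the lemmas describe the increments up to an offset common to all features.

**Proposition 7.** *Assume Condition 2(i) and (ii). Let $\mathcal A$ be either the family of all subsets of $N$, with $w=d$, or a non-random family of at most $d+1$ subsets of $N$, with $w=1$. If $\zeta_n\le1$, there are random variables $\nu_1,\dots,\nu_d$ such that*
$$
\max_{A:\,A\cap N\in\mathcal A}\ \max_{j\in A}\Big|I(A,j)-\nu_{|A|}-\sum_{T:\,j\in T\subseteq A\cap B}\|E_D\psi\phi_T\|^2\Big|=O_P(\zeta_n).
\tag{5}
$$

These four results are proved in Appendices A.1–A.4.

### 5.2. Proof of Theorem 1

**Stage 1 retains $S$.** There is nothing to prove if $d=m$. Otherwise, for $j\in S$, the vector $(\psi(Y)\phi_T(X))_{T:\,j\in T\subseteq S}$ has norm at most $Cm^{(q-1)/2}$. By (4), its sample mean differs from its expectation by
$$
O_P\big(\sqrt{m^{q-1}\ell/n}\big)=o_P(\mu),
$$
uniformly in $j\in S$. Hence, with probability tending to one,
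$$
\sum_{T:\,j\in T\subseteq S}\|E_D\psi\phi_T\|^2\ge\mu^2/4\qquad\text{for all }j\in S.
\tag{6}
$$

Under (R1), let $\mathcal A$ contain all subsets of $N$. Under (R2) and (R3), let it contain the sets $\{i\in N:i>t\}$ for $t=0,\dots,d$. Put $\eta=\theta/2$ under (R2), and $\eta=\mu^2/20$ otherwise. In each case $\zeta_n=o(\eta)$ and $\eta\le\mu^2/20$.

By (5) and (6), with probability tending to one, the following holds for every $A\supseteq S$ with $A\cap N\in\mathcal A$:
$$
\begin{aligned}
I(A,j)&\ge\nu_{|A|}-\eta &&(j\in A),\\
I(A,j)&\le\nu_{|A|}+\eta &&(j\in A\cap N),\\
I(A,j)&\ge\nu_{|A|}+4\eta &&(j\in S).
\end{aligned}
\tag{7}
$$
We work on this event. While $|A|>m$, the set $A\cap N$ is non-empty.

Under (R1), the minimizer is therefore never in $S$.

Under (R3), there are at least $d-m$ features in $N$, and each ranks strictly below all of $S$. So no feature of $S$ is deleted.

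Under (R2) we have $\theta=2\eta$. By (7), every feature in $A\cap N$ is within $\theta$ of the minimum, and no feature of $S$ is. The deleted feature is thus either the first element of $A\cap N$ or an element of $B\setminus S$. The properties $A\supseteq S$ and $A\cap N\in\mathcal A$ persist by induction.

In all three cases Stage 1 ends at a set of size $m$ containing $S$.

**Stage 2 stops at $S$.** Let
$$
u_n=\max_{|A|\le m}\ \sup_{\|f\|_{H_A}\le\lambda^{-1/2}}|R_D(f)-R(f)| .
$$
The functions in this class are bounded by $\lambda^{-1/2}$. Apply symmetrization and the contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12) to $L(y,f(x))-L(y,0)$. Each costs a factor two, so
$$
Eu_n\le n^{-1/2}+\frac{4c_L(\lambda^{-1/2})(G_n-1)}{\sqrt{\lambda n}}\le4s_n .
$$

Comparison with $f=0$ shows that both the empirical and the population regularized minimizers have norm at most $\lambda^{-1/2}$. Therefore, simultaneously for all $|A|\le m$,
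$$
R^*-u_n\le V_{k,\lambda}(A)\le R^*+\alpha_n+u_n\quad\text{if }A\supseteq S,
$$
and $V_{k,\lambda}(A)\ge R^*+\epsilon_0-u_n$ otherwise. For $A\supseteq S$ this gives
$$
\Delta_{k,\lambda}(A,j)\le\alpha_n+2u_n\quad(j\in A\setminus S),\qquad
\Delta_{k,\lambda}(A,j)\ge\epsilon_0-\alpha_n-2u_n\quad(j\in S).
$$
By (2), with probability tending to one, the first bound is below $\delta$ and the second is above $\delta$. From any starting set of size $m$ containing $S$, Stage 2 then deletes exactly the features outside $S$. This proves the first statement.

On the event $\widehat S=S$,
$$
R(\widehat f)\le V_{k,\lambda}(S)+u_n\le R^*+\alpha_n+2u_n,
$$
which proves the second. ∎

## 6. Discussion

Risk-RFE can find the relevant features long before the full kernel machine predicts well. Under Condition 2, the early iterations only need to compare increments, and the dominant noise term cancels in that comparison.

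Theorem 3 concerns a single ranking by a quadratic score and is not an information-theoretic bound. A search over all $q$-subsets needs only $O(\log d)$ observations in the model of Section 4; see Comminges and Dalalyan (2012) for nonparametric results of this kind.

Two questions remain open. We do not know whether the exponent $q/2$ for rule (R1) is sharp, or whether that rule also attains $(q-1)/2$. It would also be useful to relax the independence of the features outside $B$. Without it, our guarantee for interaction models is $n\gg d^q\log n$.

## Appendix A. Proofs

### A.1. Proof of Lemma 4

Let $\Phi_A=(\phi_T)_{T\subseteq A}$ and $g_A=E_D\psi\Phi_A$. Note that $|\psi|\le c_L(1)$, and that
$$
V_{K,\Lambda}(A)=\min_v\{\Lambda\|v\|^2+R_D(\langle v,\Phi_A\rangle)\}.
$$
By convexity, $R_D(\langle v,\Phi_A\rangle)\ge R_D(0)+\langle v,g_A\rangle$. Hence $V_{K,\Lambda}(A)\ge R_D(0)-\|g_A\|^2/(4\Lambda)$.

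For an upper bound take $v=-g_A/(2\Lambda)$. Then $|\langle v,\Phi_A\rangle|\le t:=c_L(1)\kappa_d/(2\Lambda)$, and $t\le1$ for large $n$. The function $z\mapsto L(y,z)-L(y,0)-\psi(y)z$ is convex and non-negative. On $[-t,t]$ it is therefore at most the sum of its two endpoint values. Thus, for all $A$,
$$
0\le V_{K,\Lambda}(A)-R_D(0)+\frac{\|g_A\|^2}{4\Lambda}\le\rho:=E_D[L(Y,t)+L(Y,-t)-2L(Y,0)] .
$$
Condition 2(ii) gives $4\Lambda E\rho\le4\Lambda c_0t^2\le C/n$. Subtract the bounds for $A\setminus\{j\}$ and $A$, and use $\|g_A\|^2=\sum_{T\subseteq A}\|E_D\psi\phi_T\|^2$. ∎

### A.2. Proof of Lemma 5

For a uniformly random subset $J$ of $\{1,\dots,n\}$,
$$
\sum_{a\ne b}M^u_{ab}=4E_J\sum_{a\in J,\,b\notin J}M^u_{ab}.
$$
By Jensen's inequality it suffices to treat a fixed $J$.

Given $(Z_b)_{b\notin J}$, the sum over $a\in J$ is a sum of independent centered vectors indexed by $u$. Symmetrization inserts signs $\xi_a$, $a\in J$, at the cost of a factor two in $L_p$. Given $(Z_a,\xi_a)_{a\in J}$, the same argument inserts signs $\xi_b$, $b\notin J$.

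The Hanson–Wright inequality (Rudelson and Vershynin, 2013), in moment form, states that for a fixed matrix $M$ indexed by $J\times J^c$ and $\tau\ge1$,
$$
\Big\|\sum_{a\in J,\,b\notin J}\xi_a\xi_bM_{ab}\Big\|_{L_\tau}\le C(\sqrt\tau\|M\|_F+\tau\|M\|_{\rm op}).
$$
Apply it conditionally on $Z_1,\dots,Z_n$. The $J\times J^c$ block of $M^u$ has Frobenius norm at most $\|(M^u)^\circ\|_F$ and operator norm at most $\|M^u\|_{\rm op}$. The conditional $L_p$ norm of the maximum over $u$ is at most $|\mathcal U|^{1/\tau}\le e$ times the largest conditional $L_\tau$ norm. Taking the $L_p$ norm over $Z_1,\dots,Z_n$ finishes the proof. ∎

### A.3. Proof of Lemma 6

**Operator norm.** Each $h_T$ is positive semidefinite, so $0\preceq\Gamma_{r,A}\preceq\Gamma_{r,N}$. The last matrix is the Gram matrix of the independent vectors $\Psi_a=(\phi_T(X_a))_{T\subseteq N,\,|T|=r}$, which satisfy $\|\Psi_a\|^2\le d^r$. By independence and centering, $E\Psi_a\otimes\Psi_a$ is block diagonal with blocks of trace one. Its norm is therefore at most one.

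Rudelson's (1999) inequality, applied in the span of $n\ge2$ fixed vectors, states that
$$
E_\xi\Big\|\sum_a\xi_a\Psi_a\otimes\Psi_a\Big\|_{\rm op}\le C\sqrt{\log n}\ \max_a\|\Psi_a\|\ \Big\|\sum_a\Psi_a\otimes\Psi_a\Big\|_{\rm op}^{1/2}.
$$
After symmetrization, $z=E\|\Gamma_{r,N}\|_{\rm op}$ satisfies $z\le n+C\sqrt{\ell d^rz}$. This gives the first bound.

**Frobenius norm.** Put $g_A(a,b)=\sum_{i\in A}h_i(a,b)$. Each entry of $\Gamma_{r,A}$ is the $r$th elementary symmetric polynomial in at most $d$ numbers from $[-1,1]$. For $t\ge2$, their $t$th power sum is at most $d^{t/2}$ in absolute value. Newton's identities therefore give
$$
|\Gamma_{r,A}(a,b)|\le C\big(|g_A(a,b)|+\sqrt d\big)^r .
\tag{8}
$$
We bound the ordered values of $|g_A|$ by a union bound over sparse sign vectors, in the manner of Adamczak et al. (2010).

Fix a set $\mathcal E$ of $t\le d$ unordered pairs of distinct observations, and signs $\sigma_e$ for $e\in\mathcal E$. The variables $W_i=\sum_{e\in\mathcal E}\sigma_eh_i(e)$, $i\in N$, are independent. Apply Lemma 5 to a single matrix with zero diagonal, taking $\tau=p$. This gives $\|W_i\|_{L_p}\le Cp\sqrt t$ for all $p\ge1$, and so $E\exp(|W_i|/(C\sqrt t))\le2$ for a larger $C$. Markov's inequality yields
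$$
P\Big(\sum_{i\in N}|W_i|>C\sqrt t\,(d+z)\Big)\le e^{-z}.
$$
There are at most $dn^{2d}\le e^{2d\ell}$ choices of $(t,\mathcal E,\sigma)$. Take $z=(q+2)d\ell$. Outside an event of probability $(nd)^{-q}$, every choice then satisfies $\sum_i|W_i|\le Cd\ell\sqrt t$.

On this good event, fix any $A\subseteq N$. Let $g_{(1)}\ge g_{(2)}\ge\cdots$ be the values of $|g_A|$ on unordered pairs. For $t\le d$, let $\mathcal E$ consist of the first $t$ pairs, with the signs of $g_A$. Then $t\,g_{(t)}\le\sum_{i\in A}W_i\le Cd\ell\sqrt t$. By monotonicity, $g_{(t)}\le Cd\ell/\sqrt{\min(t,d)}$ for all $t$. Thus
$$
\sum_tg_{(t)}^{2r}\le C\ell^{2r}\Big(d^{2r}\sum_{t\le d}t^{-r}+n^2d^r\Big)\le C\ell^{2r+1}(d^{2r}+n^2d^r).
$$
With (8), this gives the required bound on the good event. On its complement, use $\|\Gamma^\circ_{r,A}\|_F\le nd^r\le(nd)^q$. ∎

### A.4. Proof of Proposition 7

Write $\psi_a=\psi(Y_a)$ and $\nu=n^{-2}\sum_a\psi_a^2\le C/n$. Since $\|\phi_T\|=1$,
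$$
\|E_D\psi\phi_T\|^2=\nu+U_T,\qquad U_T=n^{-2}\sum_{a\ne b}\psi_a\psi_b\,h_T(a,b).
$$
The number of sets $T$ with $j\in T\subseteq A$ is $\kappa_{|A|}-\kappa_{|A|-1}$, whichever $j\in A$ is chosen. Define $\nu_s=\nu(\kappa_s-\kappa_{s-1})$. At most $Cm^{q-1}$ of these sets lie in $B$, and $m^{q-1}\nu\le C\zeta_n$. By Lemma 4, it remains to show that
$$
\sum_{T:\,j\in T\subseteq A,\ T\not\subseteq B}U_T=O_P(\zeta_n)
\tag{9}
$$
uniformly in $A$ and $j$.

Split $T$ into $T_0=(T\cap B)\cup\{j\}$ and $T_1=T\setminus T_0$, and put $r=|T_1|\le q-1$. For given $j$ and $r$, there are at most $Cm^{q-1-r}$ choices of $T_0$. For fixed $j$, $T_0$ and $r$, the sum of $U_T$ over $T_1$ equals $n^{-2}\sum_{a\ne b}M_{ab}$, where
$$
M_{ab}=\psi_a\psi_b\,h_{T_0}(a,b)\,\Gamma(a,b),\qquad \Gamma=\Gamma_{r,(A\cap N)\setminus\{j\}}.
$$
For $r=0$, the matrix $\Gamma$ has all entries equal to one. This case occurs in (9) only when $j\in N$.

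Condition on the responses and on the columns in $B$, and let $Z_a=(X_{ai})_{i\in N}$. Each term of $M_{ab}$ is a constant times a non-empty product of factors $h_i(a,b)$ with distinct $i\in N$. So $M$ is degenerate in the sense of Lemma 5.

The matrix with entries $\psi_a\psi_bh_{T_0}(a,b)$ is positive semidefinite, and its entries are bounded by $C$. Hence $\|M^\circ\|_F\le C\|\Gamma^\circ\|_F$. The Schur product theorem, applied to $\Gamma$ and to $\|\Gamma\|_{\rm op}\mathrm{Id}-\Gamma$, gives $\|M\|_{\rm op}\le C\|\Gamma\|_{\rm op}$.

For $r\ge1$, the matrices are indexed by $(j,T_0,A\cap N)$, so we may take $p=1$ and $\tau=C\ell w$ in Lemma 5. With Lemma 6, the expected maximum of $n^{-2}|\sum_{a\ne b}M_{ab}|$ is at most
$$
\frac C{n^2}\Big\{\ell^{r+1}\sqrt w\,(nd^{r/2}+d^r)+\ell w\,(n+\ell d^r)\Big\}\le C\ell^q(x_r+x_r^2),
\qquad x_r=\frac{\sqrt w\,d^{r/2}}n .
$$
Here we used $w\le\sqrt w\,d^{r/2}$. Now $x_r\le1$ and $\ell^qm^{q-1-r}x_r\le\zeta_n$. So each $r\ge1$ contributes $O_P(\zeta_n)$ to (9).

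For $r=0$, the matrices do not depend on $A$, and both of their norms are at most $Cn$. Lemma 5 with $\tau=C\ell$ bounds the expected maximum by $C\ell/n$. The contribution to (9) is $O_P(m^{q-1}\ell/n)=O_P(\zeta_n)$. ∎

### A.5. Proof of Corollary 2

Fix $F\subsetneq S$. The kernel in that round has feature map $(\phi_U)_{U\subseteq F}\otimes\Phi_A$, with squared norm at most $2^m\kappa_d$. The proof of Lemma 4 therefore gives the same conclusion with $\psi\phi_T$ replaced by $\psi_F\otimes\phi_T$, where $\psi_F=\psi(Y)(\phi_U(X))_{U\subseteq F}$.

The proof of Proposition 7 uses only that the matrix $(\psi_a\psi_b)$ is positive semidefinite, bounded, and determined by the responses and the columns in $B$. The Gram matrix of $\psi_F$ has these properties, with constants now depending on $m$. So (5) holds at $A=[d]\setminus F$, with $w=1$.

By (iii′), some non-empty $T\subseteq S\setminus F$ has $\|E\psi_F\otimes\phi_T\|\ge\mu$. As in (6) and (7), with probability tending to one, the features in $T$ have larger increments than all features outside $S$. The chosen feature then lies in $S\setminus F$.

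There are at most $2^m$ sets $F\subsetneq S$, so this holds for all of them simultaneously. The first $|S|$ rounds therefore select $S$. The argument for Stage 2 is unchanged. ∎

### A.6. Proof of Theorem 3

Let $r=q-1$. Choose disjoint sets $N_1,\dots,N_r\subseteq\{3,\dots,d\}$, each of size $g=\lfloor(d-2)/r\rfloor$. In this proof, $T$ ranges over the $g^r$ sets with one element in each $N_t$, and $\operatorname{avg}$ is the average over them. We compare $P_{T\cup\{1\}}$ with $P_{T\cup\{2\}}$. The design has the same law under all of these distributions.

Since $n\ge2$, a small $c$ forces $d$ to be large. We may thus assume that $g\ge d/(2r)$, and that $\rho:=2\log n/g$ satisfies $\rho\le1/2$ and $n^2\rho^r\le1$.

**Step 1: anti-concentration.** Let $Q=\omega_0+\sum_{a<b}\omega_{ab}y_ay_b$ with $\sum_{a<b}\omega_{ab}^2=1$. Let the $y_a$ be independent signs with means $\pm1/2$. The second-order Hoeffding component gives $\operatorname{Var}Q\ge(3/4)^2$.

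Put $Z=Q-EQ$. Hypercontractivity for quadratic polynomials in such variables gives $EZ^4\le C(EZ^2)^2$ with an absolute constant (O'Donnell, 2014, Chapter 10). By Hölder's inequality, the negative part of $Z$ has mean $E|Z|/2\ge(EZ^2)^{1/2}/(2\sqrt C)$. The Paley–Zygmund inequality then gives an absolute constant $c_1>0$ such that
$$
P(Q\le EQ-c_1)\ge c_1 .
\tag{10}
$$

**Step 2: the design.** Let $D_i$ be the diagonal matrix, indexed by pairs $a<b$, with entries $X_{ai}X_{bi}$. Put $v_T=\prod_{i\in T}D_i\mathbf 1$. For $T\ne T'$ we have $E\langle v_T,v_{T'}\rangle=0$, so
$$
E\|\operatorname{avg}v_T\|^2\le n^2/g^r\le c^2(2r)^r .
$$
This calculation is familiar from the low-degree method (Kunisky, Wein and Bandeira, 2019). To obtain a bound on probabilities, we also control the second moment matrix.

Let $\Sigma_0=\mathbf 1\mathbf 1^\top$ and $\Sigma_t=g^{-1}\sum_{i\in N_t}D_i\Sigma_{t-1}D_i$, so that $\Sigma_r=\operatorname{avg}v_Tv_T^\top$. Every $\Sigma_t$ has unit diagonal, and distinct diagonal entries of $D_i$ are uncorrelated signs. Given $\Sigma_{t-1}$, the matrix $\Sigma_t$ is thus a sum of independent positive semidefinite matrices of norm $\|\Sigma_{t-1}\|_{\rm op}/g$, and its mean is the identity.

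The matrix Chernoff inequality (Tropp, 2015, Theorem 5.1.1) states that a sum $\Sigma$ of independent positive semidefinite $p\times p$ matrices of norm at most $z$ satisfies $E\|\Sigma\|_{\rm op}\le(e-1)\|E\Sigma\|_{\rm op}+z\log p$. Therefore
$$
E\|\Sigma_t\|_{\rm op}\le2+\rho\,E\|\Sigma_{t-1}\|_{\rm op},\qquad E\|\Sigma_r\|_{\rm op}\le4+n^2\rho^r\le5 .
$$
For small $c$, Markov's inequality shows that, with probability at least $1/2$,
$$
\|\operatorname{avg}v_T\|\le c_1\qquad\text{and}\qquad\|\Sigma_r\|_{\rm op}\le20 .
\tag{11}
$$

**Step 3: two features.** Fix a design satisfying (11). Since $y_a^2=1$, we can write
$$
Q=Q_1-Q_2=\omega_0+\sum_{a<b}\omega_{ab}y_ay_b .
$$
Suppose first that $\omega_0\le0$. If $\omega=(\omega_{ab})$ is zero, then $Q_1\le Q_2$ surely. Otherwise rescale so that $\|\omega\|=1$.

Under $P_{T\cup\{1\}}$, the conditional mean of $Q$ is $\omega_0+z_T$, where $z_T=\frac14\langle D_1\omega,v_T\rangle$. By (11),
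$$
|\operatorname{avg}z_T|\le c_1/4,\qquad\operatorname{avg}z_T^2\le5/4 .
$$
Cantelli's inequality shows that $z_T\le c_1$ for at least a fraction $c_2>0$ of the sets $T$, with $c_2$ absolute. For each of these, (10) gives $Q_1\le Q_2$ with conditional probability at least $c_1$.

If $\omega_0>0$, apply the same argument to $-Q$ under $P_{T\cup\{2\}}$. Integrating over the design, we obtain
$$
\operatorname{avg}\big[P_{T\cup\{1\}}(Q_1\le Q_2)+P_{T\cup\{2\}}(Q_2\le Q_1)\big]\ge c_1c_2/2 .
$$

**Step 4: averaging.** The last bound holds for every labeling of the features, so we may average it over all labelings. For a uniform $q$-set $S$, a uniform $j\in S$ and a uniform $i\notin S$, the mean of $P_S(Q_i\ge Q_j)$ is then at least $c_3=c_1c_2/4$.

Hence, for some $S$ and $j\in S$, the fraction of $i\notin S$ with $Q_i\ge Q_j$ has expectation at least $c_3$. This fraction lies in $[0,1]$, so it is at least $c_3/2$ with probability at least $c_3/2$. Taking $c\le c_3/2$ completes the proof. ∎
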